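# Sharp Learning Curves for Semi-supervised Clustering in a Feature Subspace

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise constraints can be combined with input patterns by assuming that the cluster membership vectors lie in, or near, a known $k$-dimensional subspace. We determine the best possible error of this approach, including the leading constant, in two regimes. The constraints are correct and uniformly random.

First, suppose that the membership vectors lie in a subspace of coherence at most $\mu$ and that the clusters have comparable sizes. For two clusters, as $k\to\infty$ and $\varepsilon\to0$, mean squared error $\varepsilon$ in the similarity matrix takes exactly $(1+o(1))\frac k2\max_{1\le t\le\mu}t\ln\frac1{2t\varepsilon}$ constraints in the worst case. With no coherence bound this is $(1+o(1))k/(4e\varepsilon)$, and trace norm completion loses a factor of at least four. For $r\ge3$ clusters the corresponding constant lies between $1/e-1/r$ and $1/e$.

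Second, for balanced clusters at any distance from the subspace, a polynomial-time estimator attains an explicit error curve from $O(k)$ constraints, with no coherence bound. When the features are weakly correlated with the clusters and there are $n\gg k^2$ points, we prove a matching lower bound in *every* subspace of bounded coherence.

## 1. Introduction

Semi-supervised clustering partitions $n$ objects using their features together with some must-link and cannot-link constraints. Yi et al. (2013) treat it as the completion of a binary similarity matrix whose column space is spanned, exactly or approximately, by the top $k$ singular vectors of the data. Their guarantees for a trace norm program require at least of order $\mu rk\log n$ random constraints, where $r$ is the number of clusters and $\mu$ is the coherence.

Their motivating question is how accuracy improves as constraints are added, and two parts of it remain. The guarantees say nothing below $\mu rk\log n$ constraints. They also come with no lower bound, so it is unclear how much of the dependence on $\mu$, $r$ and $n$ belongs to the problem and how much to the method.

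We answer the question in two regimes, both with $k\to\infty$ and $r$ fixed.

* **Exact features and small error.** For two clusters of comparable size we find the minimax number of constraints up to a factor $1+o(1)$, uniformly in $\mu$. It does not depend on $n$, and it stops depending on $\mu$ at $\mu=1/(2e\varepsilon)$. For more clusters and unrestricted coherence we find it up to a factor $1+O(1/r)$.
* **Inexact features and $O(k)$ constraints.** For balanced clusters we give an efficient estimator whose error is bounded in terms of the canonical correlations between features and clusters. When these correlations are small, the coherence is bounded and $n\gg k^2$, no estimator does better to leading order, whatever the subspace.

## 2. Related work

Most earlier guarantees come from matrix completion with side information (Yi et al., 2013; Xu et al., 2013; Chen, 2015). Ledent et al. (2022) give generalization bounds for low noise. The closest recent work is by Yang & Ma (2026), who allow noise and inexact subspaces but require at least of order $\mu k\log n$ observations. Without side information, the optimal order for exact completion is now known (Hariri, 2026; Yan et al., 2026), and Pasteris et al. (2018) study the prediction of pairwise similarities. These results give orders of magnitude and do not identify the optimal error in a feature subspace.

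Our first regime uses two ideas from learning theory. One is the closure algorithm (Helmbold et al., 1990). The other is the lower bound built from many rare points (Ehrenfeucht et al., 1989; Haussler et al., 1994), which is the source of the constant $1/e$. That construction does not give the worst constant for general concept classes (Li et al., 2001). Lemma 1 shows that it does for subspaces.

The curve in our second regime is that of the spiked Gaussian matrix model (Lelarge & Miolane, 2019). Its transfer to graphs without features is known (Deshpande et al., 2017), and Duranthon & Zdeborová (2023) analyze Gaussian features by the cavity method. Here the features are deterministic. Our estimator uses products over distinct samples, as do Kong & Valiant (2017) and Hopkins & Steurer (2017), and evaluates them as in color coding (Alon et al., 1995). Kunisky (2024) compares such statistics with Gaussian models for testing problems.

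## 3. Learning Curves for Semi-supervised Clustering

We fix the model and then state the results for exact and for inexact features.

### 3.1. The Framework

Let $Z\in\mathbb R^{n\times k}$ have orthonormal columns spanning $V$, and put $P=ZZ^\top$. We use the usual coherence $\mu(Z)=\frac nk\max_iP_{ii}$. The clusters have membership vectors $u_1,\dots,u_r\in\{0,1\}^n$, and $S=\sum_bu_bu_b^\top$. The *mass* of a set of points is its size divided by $n$.

We draw $m$ pairs $(i,j)$ independently and uniformly from $[n]^2$ and observe each $S_{ij}$. An estimator $\widehat S$ sees $Z$, $r$ and these constraints. Its error is
$$\operatorname{err}=n^{-2}\,\mathbb E\|\widehat S-S\|_F^2 .$$
Clipping the entries of $\widehat S$ to $[0,1]$ cannot increase the error, so we always do it.

### 3.2. Exact Features

The assumption of Yi et al. is

**A1.** $u_1,\dots,u_r\in V$.

Call an instance *admissible* if A1 holds, $\mu(Z)\le\mu$, and every cluster has mass at least $1/(2r)$. Let $m_r(\varepsilon,k,\mu)$ be the least $m$ for which some estimator has $\operatorname{err}\le\varepsilon$ on all admissible instances, for all $n$.

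**Theorem 1.** *Let $k\to\infty$ and $\varepsilon\to0$, at any relative rates.*

*(a) Uniformly in $\mu\in[1,\infty]$,*
$$m_2(\varepsilon,k,\mu)=(1+o(1))\cdot\begin{cases}\dfrac{\mu k}2\ln\dfrac1{2\mu\varepsilon},&\mu\le\dfrac1{2e\varepsilon},\\[2mm]\dfrac k{4e\varepsilon},&\mu\ge\dfrac1{2e\varepsilon}.\end{cases}$$

*(b) For fixed $r\ge3$,*
$$\Big(\frac1e-\frac1r-o(1)\Big)\frac k\varepsilon\le m_r(\varepsilon,k,\infty)\le\Big(\frac1e+o(1)\Big)\frac k\varepsilon .$$

*Algorithm 1, with $\delta\to0$ slowly, attains the upper bounds in polynomial time.*

**Algorithm 1: Anchored minimum norm interpolation**

1. Let $V_1$ consist of the $v\in V$ with $v_i=v_j$ for every must-link $(i,j)$ among the first $\lceil\delta m\rceil$ constraints. Put two points in the same class if every vector of $V_1$ agrees on them. Label the $r$ largest classes $1,\dots,r$, and call their points *anchors*.
2. Go through the remaining constraints that join an anchor to a non-anchor. A must-link gives the non-anchor the anchor's label. If $r=2$, a cannot-link gives it the other label.
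3. Write $\hat v$ for the vector of least norm in $V$ that agrees with $v$ on the labeled points. If $r=2$, return $(\mathbf 1\mathbf 1^\top+\hat y\hat y^\top)/2$, where $y=u_1-u_2$. Otherwise return $\sum_b\hat u_b\hat u_b^\top$. If any step is infeasible, return $0$.

The estimators of Yi et al. return $Z\widehat MZ^\top$. The matrix $\widehat M$ minimizes the trace norm, either subject to the constraints or plus a multiple of the squared error on them (their programs (2) and (8)).

**Proposition 1.** *Let $r=2$, $k\to\infty$ and $m/k\to\infty$. There are admissible instances, with $\mu=\infty$, on which both programs have $\operatorname{err}\ge(1-o(1))k/(em)$, for every choice of the penalty.*

**Remark.** By Theorem 1(a), the minimax error in this setting is $(1+o(1))k/(4em)$.

### 3.3. Inexact Features

We now drop A1. Let $w_1,\dots,w_r\in\mathbb R^{r-1}$ be the vertices of a regular simplex, with $w_b\cdot w_{b'}=r\mathbb 1[b=b']-1$. Then $\sum_bw_b=0$ and $\sum_bw_bw_b^\top=rI$. Set $c_i=w_b$ when point $i$ is in cluster $b$, and define
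$$Y=rS-\mathbf 1\mathbf 1^\top=(c_i\cdot c_j)_{i,j},\qquad M=Z^\top YZ/n .$$
The matrix $M$ is positive semidefinite of rank at most $r-1$. Its leading eigenvalues $s_1\ge\dots\ge s_{r-1}$ form the *profile* $s$. For equal cluster sizes they are the squared canonical correlations between $V$ and the centered membership vectors, and under A1 they all equal $1$.

A sequence of instances is *balanced* if every cluster $C$ has mass $1/r+o(1)$ and, when $r\ge3$, also $\sum_{i\in C}P_{ii}=(1/r+o(1))k$. For $m/k\to\alpha$, define
$$\lambda_a=\frac{2\alpha s_a^2}{r-1},\qquad\Phi(s)=\sum_{a:\ \lambda_a>1}s_a^2\Big(1-\frac1{\lambda_a}\Big)^2 .$$
On balanced instances the constant guess $1/r$ has $r^2\operatorname{err}=r-1+o(1)$. The next two theorems concern the improvement over it.

**Theorem 2.** *Fix $r\ge2$ and $\alpha,\eta>0$. With suitable constants, Algorithm 2 runs in polynomial time, and on every balanced sequence with $k\to\infty$ and $m/k\to\alpha$ it satisfies*
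$$r^2\operatorname{err}\le r-1-\Phi(s)+\eta+o(1).$$

**Theorem 3.** *Fix $r\ge2$, $\mu<\infty$ and $\eta>0$. There is $s_*>0$ such that the following holds for every $\alpha>0$ and every fixed profile $s$ with $0<s_1\le s_*$. Take any estimator and any sequence of subspaces with $\mu(Z)\le\mu$, $k\to\infty$ and $n/k^2\to\infty$, and let $m/k\to\alpha$. Then there is a balanced sequence of partitions, with profiles eventually within $\eta s_1$ of $s$ in every coordinate, for which*
$$r^2\operatorname{err}\ge r-1-\Phi(s)-\eta s_1^2-o(1).$$

**Remark.** For fixed $\lambda_1>1$, $\Phi(s)$ has order $s_1^2$, and $0\le\partial\Phi/\partial s_a\le2s_a$. The two theorems therefore determine the minimax improvement up to a factor that tends to $1$ as $s_1\to0$. In this limit all incoherent subspaces of dimension $k$ are equally hard.

Put $z_i=\sqrt n\,Z^\top e_i$, so that $n^{-1}\sum_iz_iz_i^\top=I$.

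**Algorithm 2: Projection onto unbiased powers** (with $\ell=\lceil C_1\ln k\rceil$ and $L=C_2\ell$)

1. Turn each constraint $(i,j)$ into the matrix $A=Y_{ij}(z_iz_j^\top+z_jz_i^\top)/2$.
2. Form $L+1$ disjoint groups of $g=\lfloor m/(L+1)\rfloor$ matrices, with means $X_0,\dots,X_L$.
3. Set $U_0=I$. For $1\le j\le\ell$, let $U_j$ be the average of $X_{i_1}\cdots X_{i_j}$ over all tuples of distinct indices in $\{1,\dots,L\}$.
4. Let $\widehat M$ be the Frobenius projection of $X_0$ onto $\operatorname{span}(U_0,\dots,U_\ell)$. Return $(\mathbf 1\mathbf 1^\top+nZ\widehat MZ^\top)/r$.

The sum $T_J$ of the products over all orderings of a set $J$ satisfies $T_J=\sum_{i\in J}X_iT_{J\setminus\{i\}}$. Step 3 therefore takes $L2^L=k^{O(1)}$ matrix products. The exponent depends on $r$, $\alpha$ and $\eta$.

## 4. Analysis

This section proves the upper bounds. Section 5 proves the lower bounds.

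### 4.1. Minimum Norm Interpolation

The following lemma tracks the residual error together with the dimension of the subspace that is still undetermined. A large error forces the dimension to fall, and a small dimension forces the error to fall.

**Lemma 1.** *Let $\mu(Z)\le\mu$, and let $N_0$ be a subspace of $V$. Let $y_1,\dots,y_q\in[-1,1]^n$ have supports that partition $[n]$, and let $b(i)$ index the support containing $i$. In independent rounds at most one point is revealed, and each point $i$ in the support of $N_0$ is revealed with probability $\rho_{b(i)}/n$. Let $\Pi_j$ be the orthogonal projection onto the vectors of $N_0$ that vanish at all points revealed in the first $j$ rounds. If $h_*=\min_b\rho_b/(\mu k)\le1/2$, then*
$$\varphi_j:=\frac1n\sum_b\rho_b\,\mathbb E\|\Pi_jy_b\|^2\le\max_{h_*\le h\le1}kh(1-h)^j .$$

*Proof.* Condition on $\Pi=\Pi_j$. Put $D=\operatorname{tr}\Pi$, $J=\{i:\Pi_{ii}>0\}$ and $X=n^{-1}\sum_b\rho_b\,y_b^\top\Pi y_b$. Revealing $i\in J$ replaces $\Pi$ by $\Pi-\Pi e_ie_i^\top\Pi/\Pi_{ii}$. Revealing any other point changes nothing.

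The expected decrease of $D$ is $\sum_{i\in J}\rho_{b(i)}/n$. This is at least $X$, because $y_b^\top\Pi y_b\le\sum_{i\in J}(y_b)_i^2$. It is also at least $h_*D$, because $\Pi_{ii}\le P_{ii}\le\mu k/n$.

Put $x_i=n^{-1}\rho_{b(i)}(y_{b(i)})_i(\Pi y_{b(i)})_i$, so that $\sum_{i\in J}x_i=X$. By Cauchy–Schwarz, the expected decrease of $X$ is
$$\sum_{i\in J}\frac{\rho_{b(i)}}n\sum_b\frac{\rho_b(\Pi y_b)_i^2}{n\Pi_{ii}}\ge\sum_{i\in J}\frac{x_i^2}{\Pi_{ii}}\ge\frac{X^2}D ,$$
where $0/0=0$. Let $d_j=\mathbb E\operatorname{tr}\Pi_j$. Taking expectations and using Cauchy–Schwarz again gives
$$d_{j+1}\le d_j-\max(\varphi_j,h_*d_j),\qquad\varphi_{j+1}\le\varphi_j-\varphi_j^2/d_j. \tag{1}$$

Define $\bar d_0=k$, $h_j=\max(\varphi_j/\bar d_j,h_*)$ and $\bar d_{j+1}=(1-h_j)\bar d_j$. The map $x\mapsto x-\max(\varphi_j,h_*x)$ is increasing, so $d_j\le\bar d_j$ by induction. Also $\varphi_j\le d_j$, so $h_j\le1$. If some $\bar d_j$ is zero, then $\varphi$ vanishes from that round on.

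Otherwise, put $x=\varphi_j/\bar d_j$. Either $x=h_j$ or $x<h_j=h_*\le1/2$. In both cases (1) gives
$$\varphi_{j+1}\le\bar d_j\,x(1-x)\le\bar d_j\,h_j(1-h_j)=h_j\bar d_{j+1}.$$
Hence $h_{j+1}\le h_j$, and so $\varphi_j\le h_j\bar d_j\le kh_j(1-h_j)^j$. ∎

*Proof of the upper bounds in Theorem 1.* Define
$$F=\max_{0<t\le\mu}t\ln\frac1{2t\varepsilon},\qquad t_*=\min\Big(\mu,\frac1{2e\varepsilon}\Big).$$
The maximum is attained at $t_*$, and the expression in (a) is $kF/2$. Note that $F\ge t_*$ and $F\ge\ln\frac1{2\varepsilon}$.

Fix a small $\delta$. Take $m=\lceil(1+4\delta)kF/2\rceil$ in (a), and $m=\lceil(1+4\delta)k/(e\varepsilon)\rceil$ in (b). In both cases $m/k\to\infty$, and $e^{-cm}=o(\varepsilon)$ for each fixed $c>0$. Put $m_1=\lceil\delta m\rceil$ and $m'=m-m_1$.

*Anchors.* By A1, every class in step 1 lies inside a cluster. Call a pair *missed* if its points are in the same cluster but in different classes. Let $\gamma=\delta/(4r^2)$. As long as more than a fraction $\gamma$ of all pairs are missed, each new constraint lowers $\dim V_1$ with probability at least $\gamma$. So the final fraction exceeds $\gamma$ with probability at most
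$$\Pr[\operatorname{Bin}(m_1,\gamma)\le k]\le e^{-\gamma m_1/8}=o(\varepsilon).$$

Condition on an outcome of step 1 for which the fraction is at most $\gamma$. Let cluster $b$ have mass $\pi_b$, and let its largest class have mass $\pi_b'$. Then $\sum_b\pi_b(\pi_b-\pi_b')\le\gamma$, and so $\sum_b(\pi_b-\pi'_b)\le\delta/(2r)$. Thus the anchor classes are one from each cluster, and $\pi_b'\ge(1-\delta)\pi_b$.

Let $N_0$ consist of the vectors of $V$ that vanish on the anchors, and let $\Pi=\Pi_{m'}$. Then $\hat v=v-\Pi v$ for every $v\in V$.

*Two clusters.* Apply Lemma 1 to the single vector $y$, with $\rho=2(\pi_1'+\pi_2')\ge2(1-\delta)$. We have
$$\|yy^\top-\hat y\hat y^\top\|_F^2=\|y\|^4-\|\hat y\|^4\le2n\|\Pi y\|^2 .$$
Substitute $h=\rho/(tk)$ and use $\rho m'\ge(1+\delta)kF$. The conditional error is at most
$$\frac{\varphi_{m'}}{2\rho}\le\sup_{0<t\le\mu}\frac1{2t}e^{-(1+\delta)F/t}.$$
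For $t>1/\varepsilon$ the expression is below $\varepsilon/2$. For the other $t$ we have $t\le2et_*\le2eF$, and the definition of $F$ bounds the expression by $\varepsilon e^{-\delta F/t}\le\varepsilon e^{-\delta/(2e)}$. Adding the $o(\varepsilon)$ from step 1 leaves the error below $\varepsilon$.

*More clusters.* Apply Lemma 1 with $y_b=u_b$ and $\rho_b=2\pi_b'$. The output is $(I-\Pi)S(I-\Pi)$. Its squared distance from $S$ is at most $2\|\Pi S\|_F^2=2n\sum_b\pi_b\|\Pi u_b\|^2$. The conditional error is therefore at most
$$\frac{\varphi_{m'}}{1-\delta}\le\frac k{(1-\delta)em'}\le\frac\varepsilon{1+\delta}.\qquad∎$$

### 4.2. Estimating a Low Rank Mean

Theorem 2 follows from a statement about independent matrices that uses only their first two moments. This is why it needs no coherence bound.

**Theorem 4.** *Fix $d,\sigma,T,K,\eta>0$. There are constants $C_1,C_2$ with the following property as $k\to\infty$ and $m/\ln k\to\infty$. Let $A$ be a random real symmetric $k\times k$ matrix. Suppose that its mean $M$ is positive semidefinite of rank at most $d$, with eigenvalues $s_a\le T$, and that*
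$$\mathbb E(A-M)^2\preceq(1+o(1))m\sigma^2I,\qquad\operatorname{Var}\langle A,H\rangle\le K\frac mk\|H\|_F^2\quad\text{for all symmetric }H.$$
*Then the matrix $\widehat M$ of Algorithm 2, computed from $m$ independent copies of $A$, satisfies*
$$\mathbb E\|\widehat M-M\|_F^2\le\|M\|_F^2-\sum_{a:\ s_a>\sigma}s_a^2\Big(1-\frac{\sigma^2}{s_a^2}\Big)^2+\eta+o(1).$$

The proof is in Appendix A.

*Proof of Theorem 2.* Let $(z,c)$ and $(z',c')$ belong to two independent uniform points, and put $b=c\cdot c'\in\{-1,r-1\}$. Then $A=b(zz'^\top+z'z^\top)/2$ has mean $M$, and
$$\operatorname{Var}\langle A,H\rangle\le r^2\,\mathbb E(z^\top Hz')^2=r^2\|H\|_F^2.$$
For a unit vector $q$,
$$2q^\top(\mathbb EA^2)q=\mathbb E\big[b^2(q\cdot z)^2\|z'\|^2\big]+\mathbb E\big[b^2(z\cdot z')(q\cdot z)(q\cdot z')\big].$$
Since $\mathbb E(z\cdot z')^2=k$, Cauchy–Schwarz bounds the second term by $r^2\sqrt k$.

For the first term, use $b^2=(r-1)+(r-2)\,c\cdot c'$. If $r\ge3$, balance gives $\mathbb E[c'\|z'\|^2]=\sum_iP_{ii}c_i=o(k)$. So for every $r$ the first term is $(r-1)k+o(k)$, uniformly in $q$.

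Theorem 4 thus applies with $\sigma^2=(r-1)/(2\alpha)$, for which $s_a^2/\sigma^2=\lambda_a$. Finally,
$$n^{-2}\|nZ\widehat MZ^\top-Y\|_F^2=\|\widehat M-M\|_F^2-\|M\|_F^2+n^{-2}\|Y\|_F^2,$$
and the last term is $r-1+o(1)$. ∎

## 5. Hard Instances

### 5.1. Block Features

Divide the points into $k-r$ *small blocks* of mass $p\le1/k$ and $r$ *large blocks* that share the remaining mass equally. We take $p$ rational and $n$ suitably divisible. The columns of $Z$ are the normalized block indicators, so $\mu(Z)=1/(kp)$.

Large block $b$ belongs to cluster $b$. Each small block joins a uniformly random cluster, independently. Then A1 always holds.

*Lower bound in Theorem 1(a).* Fix $\delta\in(0,1)$ and let $m=\lfloor(1-\delta)kF/2\rfloor$. Take $p=1/(t_*k)$, decreasing $t_*$ by a negligible amount if it is irrational. Call a small block *hidden* if no constraint touches it, and let $\zeta$ be the hidden mass. Since $\ln\frac1{2t_*\varepsilon}\ge1$, for large $k$ we have
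$$\mathbb E\zeta=(k-2)p(1-p)^{2m}\ge(1-o(1))\,2\varepsilon e^{\delta/2},\qquad\mathbb E\zeta=O(\varepsilon^{1-\delta}).$$
Also $\mathbb E\zeta^2\le(p+\mathbb E\zeta)\,\mathbb E\zeta$, because $1-2p\le(1-p)^2$.

Fix a small block. With probability $1-o(1)$, independently of the sampled pairs, the other blocks already give both clusters mass at least $1/4$. On this event both labels of the fixed block give admissible instances. If the block is hidden, then $S_{ij}$, for $i$ inside it and $j$ outside it, is a fair coin given the data and all the other labels.

Count the pairs with exactly one hidden endpoint. For any estimator, the worst admissible error is at least
$$(1-o(1))\cdot\tfrac14\cdot2\,\mathbb E[\zeta(1-\zeta)]\ge(1-o(1))\,\varepsilon e^{\delta/2}>\varepsilon.\qquad∎$$

*Lower bound in Theorem 1(b).* Let $m=\lfloor ck/\varepsilon\rfloor$ with $0<c<1/e-1/r$, and take $p=r/(2m)$. The small blocks have total mass $o(1)$, so every labeling is admissible.

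Fix a small block, and condition on all other labels and on the sampled pairs. Let $N$ count the clusters $b$ such that no constraint joins the block to an outside point of cluster $b$. Then $\mathbb EN=r(1/e+o(1))$.

The answers determine the block's cluster unless it is one of these $N$, in which case it is uniform among them. So the posterior variances of its $r$ membership indicators have expected sum $(N-1)_+/r\ge(N-1)/r$. Counting the pairs between small and large blocks, the average error is at least
$$2(k-r)p\cdot\frac{1-o(1)}r\Big(\frac1e-\frac1r-o(1)\Big)=\frac km\Big(\frac1e-\frac1r-o(1)\Big)>\varepsilon.\qquad∎$$

*Proof of Proposition 1.* Take $p=1/m$ and any labeling. With probability at least $1/e-o(1)$, a given small block is touched by no must-link. Then every observed entry involving that block is zero.

Let $M'$ be $\widehat M$ with the row and column of this block set to zero. It fits every constraint at least as well as $\widehat M$. If $O$ is the partial isometry in the polar decomposition of $M'$, then
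$$\|M'\|_{tr}=\langle O,\widehat M\rangle\le\|\widehat M\|_{tr}.$$
By optimality, equality holds. This forces the singular vectors of $\widehat M$ with nonzero singular values into the ranges of $O$ and $O^\top$, so $\widehat M=M'$.

The estimate is thus $0$, instead of $1$, on all pairs between the block and the large block of its own cluster. These pairs form a fraction $(1-o(1))p$ of all pairs. Summing over the small blocks proves the claim. ∎

### 5.2. An Arbitrary Incoherent Subspace

We prove Theorem 3. The plan is to plant a random partition, compare each constraint with a small Gaussian observation, and use the known information in the Gaussian model. Constants in $O(\cdot)$ depend only on $r$ and $\mu$, unless the bound is an order in $k$ or $n$.

**The partition.** Let $B\in\mathbb R^{k\times(r-1)}$ have independent entries, distributed as $\mathcal N(0,s_a/k)$ in column $a$. Put $g_i=B^\top z_i$. Let $\xi_i$ be $g_i$ with each coordinate clipped to $[-\tau,\tau]$, where $\tau=s_1^{1/4}$.

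Given $B$, place the points independently, with point $i$ in cluster $b$ with probability $(1+\xi_i\cdot w_b)/r$. These are probabilities once $(r-1)\tau\le1$, and $\mathbb E[c_i\mid B]=\xi_i$. Two distinct points are then in the same cluster with probability $(1+\Theta_{ij})/r$, where $\Theta_{ij}=\xi_i\cdot\xi_j$. Note that $|\Theta_{ij}|\le\kappa:=(r-1)\sqrt{s_1}$.

Give $\mathbb R^{n\times n}$ the Hilbert norm $|H|=\|H\|_F/n$, and let $\Theta^0_{ij}=g_i\cdot g_j$. Each coordinate $x$ of $g_i$ has variance at most $\mu s_1$, and clipping changes it by at most $x^2/\tau$. So $\xi_i-g_i$ has $L^4$ norm $O(s_1^{3/4})$. It follows that
$$\Delta:=\mathbb E|\Theta-\Theta^0|^2=O(s_1^{5/2}),\qquad\mathbb E|\Theta|^2=\sum_as_a^2+O(s_1^{9/4})+o(1). \tag{2}$$

**Balance and profile.** For weights $t_i\in[0,\mu]$, the vector $n^{-1}\sum_it_ic_i$ has mean zero by symmetry. Its variance given $B$ is $O(1/n)$. Its conditional mean is an $O(1)$-Lipschitz function of $B$, and so has variance $O(1/k)$. Taking $t_i=1$ and $t_i=nP_{ii}/k$ shows that the partition is balanced with probability $1-o(1)$.

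The profile consists of the squared singular values of $\widehat B=n^{-1}\sum_iz_ic_i^\top$. Replacing $c_i$ by $\xi_i$ changes $\widehat B$ by $O(\sqrt{k/n})$ in root mean square. Replacing $\xi_i$ by $g_i$ then gives $B$, at a cost in Frobenius norm of at most $(n^{-1}\sum_i\|\xi_i-g_i\|^2)^{1/2}$. This cost is a $1$-Lipschitz function of $B$ with mean $O(s_1^{3/4})$. Since $B^\top B\to\operatorname{diag}(s)$, the profile is within $O(s_1^{5/4})$ of $s$ with probability $1-o(1)$.

The loss is bounded, so it suffices to bound the error averaged over this random partition.

**Reduction to estimating $\Theta$.** Draw a uniform test pair. Since $m^2/n\to0$, its endpoints and those of all the constraints are distinct with probability $1-o(1)$. At a cost of $o(1)$ we may therefore draw a fresh label for every endpoint. The answers are then independent given $B$ and the pairs.

Let $I(j,\gamma)$ be the mutual information between $B$ and the following data: $j$ constraints, together with $\sqrt\gamma\,\Theta$ plus standard Gaussian noise in our Hilbert space. Let $\mathcal M(j,\gamma)$ be the least value of $\mathbb E|\widehat\Theta-\Theta|^2$ given these data. The test entry of $Y$ has conditional mean $\Theta_{ij}$ and second moment $r-1+(r-2)\mathbb E\Theta_{ij}\ge r-1$. Hence
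$$r^2\operatorname{err}\ge r-1-\mathbb E|\Theta|^2+\mathcal M(m,0)-o(1). \tag{3}$$

**Replacing the constraints by Gaussian data.** We use the identities $\partial_\gamma I=\mathcal M/2$ (Guo et al., 2005) and $\partial_\gamma\mathcal M=-\mathbb E\|\Sigma\|_{HS}^2$ (Payaró & Palomar, 2009), where $\Sigma$ is the posterior covariance of $\Theta$. Since $\operatorname{tr}\Sigma\le\kappa^2$, we have $|\partial_\gamma\mathcal M|\le\kappa^2\mathcal M$. So for $0\le x\le2$,
$$I(j,\gamma+x)-I(j,\gamma)=(1+O(\kappa))\,\tfrac x2\,\mathcal M(j,\gamma).$$
On the interval $[(1-\kappa)/r,(1+\kappa)/r]$, binary entropy has second derivative $-(1+O(\kappa))r^2/(r-1)$. Taylor expansion about the posterior mean gives
$$I(j+1,\gamma)-I(j,\gamma)=(1+O(\kappa))\,\frac{\mathcal M(j,\gamma)}{2(r-1)}.$$
Fix a small $\delta$, take $\kappa$ small in terms of $\delta$, and put $\gamma_*=m/(r-1)$. Exchanging the constraints one at a time yields
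$$I(0,\gamma+(1-\delta)\gamma_*)\le I(m,\gamma)\le I(0,\gamma+(1+\delta)\gamma_*). \tag{4}$$

Let $I_0(\gamma)$ be defined like $I(0,\gamma)$, with $\Theta^0$ in place of $\Theta$. An observation of $\Theta$ at strength $\gamma$ can be formed from independent observations of $\Theta^0$ at strength $\gamma/(1-\delta)$ and of $\Theta-\Theta^0$ at strength $\gamma/\delta$. One adds them with weights $\sqrt{1-\delta}$ and $\sqrt\delta$. The second observation carries information at most $\gamma\Delta/(2\delta)$. The same argument applies with the roles reversed, so
$$I_0((1-\delta)\gamma)-\frac{\gamma\Delta}{2\delta}\le I(0,\gamma)\le I_0\Big(\frac\gamma{1-\delta}\Big)+\frac{\gamma\Delta}{2\delta}. \tag{5}$$

**The Gaussian model.** The map $H\mapsto(z_i^\top Hz_j)_{i,j}$ is an isometry, so $I_0$ does not depend on $Z$. It is the information in the entries $\sqrt{2\gamma}\,(BB^\top)_{ij}+\mathcal N(0,1)$ for $i<j$, up to $O(1)$ from the diagonal.

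Lelarge & Miolane (2019, Theorem 1 and Section 2.8) prove the following. Suppose $x_1,\dots,x_k$ are independent copies of a vector $x$ of fixed dimension with finite second moment, and one observes $\sqrt{\nu/k}\,x_i\cdot x_j+\mathcal N(0,1)$ for $i<j$. Then the mutual information divided by $k$ tends to
$$\min_{Q\succeq0}\Big\{\frac\nu4\|\mathbb Exx^\top-Q\|_F^2+I\big(x;(\nu Q)^{1/2}x+\mathcal N(0,I)\big)\Big\}.$$

In our case $\nu=2\gamma/k$ and $x\sim\mathcal N(0,D)$ with $D=\operatorname{diag}(s)$. The objective equals
$$\frac\nu4\big(\|D\|_F^2+\|Q\|_F^2\big)-\frac12\operatorname{tr}\chi(\nu D^{1/2}QD^{1/2}),\qquad\chi(t)=t-\ln(1+t).$$
The function $\chi(e^t)$ is convex and increasing. Horn's product inequalities therefore show that, for each spectrum of $Q$, a diagonal $Q$ is optimal. The scalar minimizers are $Q_{aa}=s_a(1-1/(\nu s_a^2))_+$, and the minimum has derivative $\frac14\sum_a(s_a^2-Q_{aa}^2)$ in $\nu$. Thus
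$$I_0(u\gamma_*)=\frac{\gamma_*}2\int_0^u\psi(v)\,dv+o(k),\qquad\psi(v)=\sum_as_a^2\Big[1-\Big(1-\frac1{v\lambda_a}\Big)_+^2\Big]. \tag{6}$$

**Conclusion.** Put $u_+=(1-\delta)(1-\delta+\sqrt\delta)$ and $u_-=(1+\delta)/(1-\delta)$. Since $\mathcal M$ decreases in $\gamma$, (4) and (5) give
$$\frac{\sqrt\delta\,\gamma_*}2\,\mathcal M(m,0)\ge I(m,\sqrt\delta\,\gamma_*)-I(m,0)\ge I_0(u_+\gamma_*)-I_0(u_-\gamma_*)-\frac{2\gamma_*\Delta}\delta .$$
Here $u_+-u_-=\sqrt\delta-O(\delta)$, and $|\psi'|=O(s_1^2)$ near $1$, uniformly in $\alpha$. By (6),
$$\mathcal M(m,0)\ge\sum_as_a^2-\Phi(s)-O(\sqrt\delta\,s_1^2)-4\delta^{-3/2}\Delta-o(1).$$
Insert this and (2) into (3). Choosing first $\delta$ and then $s_*$ small proves Theorem 3. ∎

## 6. Conclusions

We have found the optimal error of subspace assisted clustering in two regimes: two clusters with exact features at high accuracy, and any fixed number of balanced clusters with weak features. The factor $\log n$ appears in neither, and the first shows exactly what coherence costs.

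We have not determined the exact constant in Theorem 1(b), nor the optimal curve for strong features when $m/k$ is bounded. The running time exponent of Algorithm 2 may be large, and we have not tested either algorithm experimentally.

## A. Proof of Theorem 4

The matrix $X_0$ is independent of the $U_j$, so
$$\mathbb E\|\widehat M-M\|_F^2\le\mathbb E\operatorname{dist}\big(M,\operatorname{span}(U_j)\big)^2+(\ell+1)\frac{Km}{kg}.$$
The last term is $O(\ln^2k/k)$. It suffices to find a real polynomial $f(t)=\sum_{j\le\ell}f_jt^j$ for which $\hat f=\sum_jf_jU_j$ obeys the claimed bound. The polynomial may depend on $M$.

Fix a small $\delta$ such that $C_2=1/\delta$ is an integer. Rescale so that $(1+\delta)\sigma=1$, and assume $T\ge2$. Constants in orders in $k$ may depend on $\delta$.

**Step 1: a complex Gaussian comparison.** Choose real symmetric matrices $H_u$ with
$$\sum_uH_u\otimes H_u=\frac{\operatorname{Cov}(A)}{g(L-\ell)}.$$
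Since $g(L-\ell)=(1-\delta-o(1))m$, the matrix $D=I-\sum_uH_u^2$ satisfies $\frac\delta4I\preceq D\preceq I$ for large $k$.

Let $\Gamma$ be a symmetric Gaussian matrix with independent entries, of variance $1$ off the diagonal and $2$ on it. The matrix $D^{1/2}\Gamma D^{1/2}/\sqrt{\operatorname{tr}D}$ has expected square $D+D^2/\operatorname{tr}D$. Write it as a linear combination of independent standard Gaussians, and append its coefficient matrices to the list $(H_u)$.

With independent standard real Gaussians $\gamma_u$, the matrix $G=\sum_u\gamma_uH_u$ now satisfies
$$\|\mathbb EG^2-I\|=O(1/k),\qquad\|\operatorname{Cov}(G)\|=O(1/k). \tag{7}$$
Let $W=(G_1+\mathrm iG_2)/\sqrt2$, where $G_1,G_2$ are independent copies of $G$.

**Lemma 2.** *For every real polynomial $f$ of degree at most $\ell$,*
$$\mathbb E\|\hat f-M\|_F^2\le\mathbb E\|f(M+W)-M\|_F^2 .$$

*Proof.* Let $\mathcal D_p$ be the $p$th derivative at $M$ of the matrix map $f$. It is a symmetric $p$-linear map. Put
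$$q_p=\sum_{u_1,\dots,u_p}\|\mathcal D_p(H_{u_1},\dots,H_{u_p})\|_F^2 .$$
Write $X_i=M+E_i$ and $(L)_p=L(L-1)\cdots(L-p+1)$. Expanding the products gives
$$\hat f=f(M)+\sum_{p=1}^\ell\frac1{(L)_p}\sum_{i_1<\dots<i_p}\mathcal D_p(E_{i_1},\dots,E_{i_p}).$$
The terms $\mathcal D_p(E_{i_1},\dots,E_{i_p})$ are centered and orthogonal, and each has second moment at most $(L-\ell)^pq_p$. Since $(L)_p\ge(L-\ell)^p$,
$$\mathbb E\|\hat f-M\|_F^2\le\|f(M)-M\|_F^2+\sum_{p\ge1}\frac{q_p}{p!}.$$

On the other side, $f(M+W)=f(M)+\sum_p\mathcal D_p(W,\dots,W)/p!$. These terms are orthogonal, because the law of $W$ is invariant under multiplication by a phase. Wick's formula gives $\mathbb E\|\mathcal D_p(W,\dots,W)\|_F^2=p!\,q_p$, which is the norm identity of Bargmann (1961). So the last bound equals $\mathbb E\|f(M+W)-M\|_F^2$. ∎

**Step 2: powers of $W$.** We use two results of Bandeira et al. (2023).

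* By their Theorem 2.10, (7) implies that $\|p(G_1,G_2)\|\to\|p(x_1,x_2)\|$, almost surely and in expectation, for every noncommutative polynomial $p$. Here $x_1,x_2$ are free semicircular elements.
* By their inequality (1.12), $\|\mathbb E\,G_1O_1G_2O_2G_1O_3G_2\|\le\|\operatorname{Cov}(G)\|\,\|\mathbb EG^2\|$ for all unitary matrices $O_i$. By convexity this also holds for contractions.

Write $M=Q\Lambda Q^\top$, where $Q$ has orthonormal columns $\mathbf q_1,\dots,\mathbf q_d$ and $\Lambda=\operatorname{diag}(s_a)$.

**Lemma 3.** *Fix $J$ and $\omega>0$. With probability $1-e^{-\Omega(k)}$, we have $\|W^j\|\le C_\delta(1+\delta)^j$ for all $j\ge0$, and*
$$\|(W^iQ)^*W^jQ-\mathbb 1[i=j]\,I\|\le\omega\qquad(0\le i,j\le J).$$

*Proof.* On Fock space, $(x_1+\mathrm ix_2)/\sqrt2=a+b^*$ for isometries $a,b$ with $b^*a=0$. Its $j$th power is $\sum_{i\le j}a^i(b^*)^{j-i}$. Hence $\limsup\mathbb E\|W^j\|\le j+1$ for each fixed $j$.

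By (7), $G$ and $W$ are $O(k^{-1/2})$-Lipschitz functions of a standard Gaussian vector. So $\Pr[\|W\|>3+t]\le e^{-\Omega(k(1+t)^2)}$ for $t\ge0$, and every fixed moment of $\|G\|$ is bounded.

Phase invariance gives $\mathbb E(W^*)^iW^j=0$ for $i\ne j$. For $i=j$, Wick's formula gives a sum over $j!$ pairings. The nested pairing contributes $I+O(1/k)$, by (7). Every other pairing contains two pairs that cross. Represent each pair by an independent copy of $G$, and condition on all the copies except these two. The second cited result then bounds the contribution by $O(1/k)$ in norm.

Each entry of $(W^iQ)^*W^jQ$, and each norm $\|W^j\|$ with $j$ fixed, is $O(k^{-1/2})$-Lipschitz in the Gaussian vector on the set $\{\|W\|\le3\}$. A Lipschitz extension from this set changes the mean by $o(1)$. Gaussian concentration therefore keeps these quantities within any fixed distance of their means, with probability $1-e^{-\Omega(k)}$.

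This proves the second claim. For the first, choose $j_0$ with $j_0+2\le(1+\delta)^{j_0}$, and use $\|W^{j_0}\|\le j_0+2$ and $\|W\|\le3$. ∎

On this event, $R(t)=(t-W)^{-1}=\sum_jt^{-j-1}W^j$ is uniformly bounded for $|t|\ge1+2\delta$. Uniformly in that region,
$$Q^\top R(t)Q\approx\frac It,\qquad(R(t)Q)^*R(t')Q\approx\frac I{\bar tt'-1}. \tag{8}$$
Here and below, $\approx$ denotes an error that can be made smaller than any given constant by the choice of $J$ and $\omega$.

**Step 3: the polynomial.** Consider the $d+1$ disjoint intervals $(\theta,\theta+3\delta)$ with $\theta=1+(3i+2)\delta$ and $0\le i\le d$. One of them contains no eigenvalue of $M$. Fix that $\theta$.

Let $\mathcal K$ be the union of the disc $|t|\le\theta+\delta$ and the rectangle $\theta+2\delta\le\operatorname{Re}t\le T+1$, $|\operatorname{Im}t|\le1$. Define $h=0$ near the disc and $h(t)=t(1-t^{-2})^2$ near the rectangle.

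The Bernstein–Walsh theorem (Ransford, 1995, Section 6.3) states that a function holomorphic near a compact set with connected complement is uniformly approximated there by polynomials, with error exponentially small in the degree. So for a suitable $C_1$, valid for all $d+1$ choices of $\theta$, some $f$ of degree at most $\ell$ has $|f-h|\le1/k$ on $\mathcal K$. By conjugation symmetry we may take $f$ real.

Cauchy's estimate on the unit circle gives $|f_j|\le1$, and hence
$$\|f(M+W)\|_F\le\sqrt k\,(\ell+1)(1+T+\|W\|)^\ell .$$
The right side has fourth moment $k^{O(1)}$. The failure event of Lemma 3 therefore contributes $o(1)$ to the expectation in Lemma 2.

**Step 4: evaluating $f(M+W)$.** We use the usual resolvent calculation for finite rank perturbations (Benaych-Georges & Nadakuditi, 2011). Outside the interior of $\mathcal K$ we have $|t-s_a|\ge\delta$. By (8), $I-Q^\top R(t)Q\Lambda$ has a bounded inverse there, and
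$$(t-M-W)^{-1}=R(t)+R(t)Q\Lambda\big(I-Q^\top R(t)Q\Lambda\big)^{-1}Q^\top R(t).$$
So the spectrum of $M+W$ lies in the interior of $\mathcal K$, and $f(M+W)$ is given by Cauchy's integral over $\partial\mathcal K$.

Replacing $f$ by $h$ in the integral costs $O(k^{-1/2})$ in Frobenius norm and leaves only the boundary of the rectangle. There the term $R(t)$ integrates to zero, because it is holomorphic on the rectangle. The other term has rank at most $d$, and its middle factor satisfies
$$\Lambda\big(I-Q^\top R(t)Q\Lambda\big)^{-1}\approx\operatorname{diag}\Big(\frac{s_at}{t-s_a}\Big).$$
Since $W^\top=W$, taking residues gives, in Frobenius norm,
$$f(M+W)\approx\sum_{s_a>\theta}h(s_a)\,v_av_a^\top,\qquad v_a=s_aR(s_a)\mathbf q_a .$$
By (8), $\mathbf q_b^\top v_a\approx\mathbb 1[a=b]$ and $v_a^*v_b\approx\mathbb 1[a=b]/(1-s_a^{-2})$. Therefore
$$\|f(M+W)-M\|_F^2\approx\|M\|_F^2-\sum_{s_a>\theta}s_a^2(1-s_a^{-2})^2 .$$
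Both $\theta$ and $\sigma$ are within $(3d+2)\delta$ of $1$. So the right side differs from the expression in Theorem 4 by at most $C\delta$, where $C$ does not depend on $\delta$. Taking $\delta$ small and applying Lemma 2 completes the proof. ∎
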